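# Sharp order barriers for almost linear H-matrix discretizations of a two-point complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The enclosure method of Alefeld and Wang for almost linear complementarity problems with an H-matrix is slow on discretized boundary value problems. We determine how much can be gained by choosing a better matrix. We consider all $n$-point discretizations $Mx+(g(t_i,x_i))$ of the obstacle problem for $-u''+g(t,u)$ on an interval in which the nodes and the H-matrix $M$ do not depend on the data. Errors are measured at the nodes, in the worst case over explicit test problems.

With a free boundary, an error $\varepsilon$ requires $n\ge c\varepsilon^{-1/2}$ and forces a worst-case convergence factor of at least $1-C\varepsilon$. For smooth solutions and monotone schemes the bounds are $n\ge c\varepsilon^{-1/3}$ and $1-C\varepsilon^{2/3}$. One explicit four-point M-matrix scheme attains all four bounds. The barrier for the order of convergence of monotone schemes is therefore three, although for symmetric monotone schemes it is two. H-matrices reach every order on smooth solutions, but an order above three requires stencils of width at least $cn^{-1/2}$. This is sharp as well.

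**Mathematics Subject Classification:** 90C33, 65G30, 65L12, 65L20

**Keywords:** almost linear complementarity problem, enclosure of solutions, H-matrix, monotone scheme, order barrier, convergence factor.

## 1 Introduction

Consider the complementarity problem

$$x\ge0,\qquad l(x)\ge0,\qquad x^Tl(x)=0,\qquad l(x)=Mx+\Phi(x).\tag{1}$$

Here $\Phi$ is an increasing diagonal mapping, and $M=D-B$ is an H-matrix with positive diagonal part $D$. Extending the linear case [3], Alefeld and Wang [1] enclose the solution by the iteration

$$[x^{k+1}]=\max\{0,\;x^k-\Delta l(x^k)+(I-\Delta l'([x^k]))([x^k]-x^k)\}\cap[x^k],\tag{2}$$

where $x^k\in[x^k]$ and $\Delta$ is a positive diagonal matrix. They prove the following.

**Theorem 1 ([1])** Let $\Phi'$ exist and admit interval evaluations. Then (1) has a unique solution $x^*$. Suppose that $x^*\in[x^0]$ and $\Phi'([x^0])=[\Phi_1',\Phi_2']$ with $\Phi_1'\ge0$. Take $\Delta=(D+\Phi_2')^{-1}$ and let $x^k$ be the midpoint of $[x^k]$. Then the iterates contain $x^*$ and converge to it, and their diameters satisfy

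$$d([x^{k+1}])\le(D+\Phi_2')^{-1}(\Phi_2'-\Phi_1'+|B|)\,d([x^k]).$$

For constant $\Phi$ this gives the convergence factor

$$\rho=\rho(D^{-1}|B|).$$

If $x^*>0$, no other choice of $\Delta$ or $x^k$ improves it (Lemma 3), so one decimal digit costs about $2.3/(1-\rho)$ steps. For the three-point difference matrix, $1-\rho$ has order $n^{-2}$. In Example 3a of [1], five further digits cost the fastest variant 262, 1321 and 4739 steps for $n=20$, $50$ and $100$.

However, Theorem 1 accepts every H-matrix with positive diagonal, and the discretization is ours to choose. We ask how small $n$ and $\rho$ can be for a prescribed accuracy.

Let $g(t,u)$ be infinitely differentiable on $[0,1]\times\mathbb R$ and nondecreasing in $u$, and let $\alpha,\beta\ge0$. The continuous problem is to find $u\in C^{1,1}[0,1]$ with $u(0)=\alpha$, $u(1)=\beta$ and, almost everywhere,

$$u\ge0,\qquad -u''+g(t,u)\ge0,\qquad u\,(-u''+g(t,u))=0.\tag{3}$$

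A *scheme* consists of nodes $t_1,\dots,t_n\in(0,1)$ and real coefficients $m_{ij}$, all independent of $g,\alpha,\beta$. We put $t_0=0$ and $t_{n+1}=1$. The discrete problem is (1) with

$$l_i(x)=\sum_{j=0}^{n+1}m_{ij}x_j+g(t_i,x_i),\qquad x_0=\alpha,\quad x_{n+1}=\beta.\tag{4}$$

Positive weights in front of $g$, such as lumped masses, can be divided out without changing $x^*$ or $\rho$.

The scheme is *admissible* if $M=(m_{ij})_{i,j=1}^n$ is an H-matrix with positive diagonal and some node lies in $[\frac14,\frac34]$. We assume neither sparsity, nor consistency, nor any regularity of the nodes. The scheme is *monotone* if $m_{ij}\le0$ for all $j\ne i$, boundary columns included. Its *reach* $\lambda$ is the largest distance $|t_i-t_j|$ with $m_{ij}>0$. Monotone schemes have reach zero.

Our results are summarized in the following table.

| admissible schemes | smooth solutions | free boundaries |
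|---|---|---|
| monotone, and symmetric up to row scaling | 2 | 2 |
| monotone, or of reach $o(n^{-1/2})$ | 3 | 2 |
| all | every order | 2 |

An entry $p$ means that the largest error on the test problems of Section 2 is at least $c\max\{n^{-p},(1-\rho)^{p/2}\}$ for large $n$, and that a family in the class attains both bounds up to constants.

Taylor expansion shows that the *truncation error* of a monotone scheme has order at most two; see, for example, [11]. The inverse-positive schemes of higher order in [5, 10] have positive off-diagonal entries. Numerov's formula keeps an M-matrix but makes $\Phi$ tridiagonal, so it is not of the form (4); such mappings are treated in [2]. We know of no earlier monotone scheme (4) of order three, and of no earlier lower bounds for the error of arbitrary H-matrix schemes.

Several ideas come from elsewhere. That the error can be smaller than the truncation error is known as supraconvergence [9]. Alternating between formulas was used in [6] to pass the Dahlquist barrier. Theorem 6 places Fox's difference correction [7] on a coarse stencil. The proof of Theorem 3 combines moment tests in the manner of Korovkin [8] with matrix versions of the formulas of Dynkin and Tanaka [12].

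## 2 Preliminaries and Notation

Inequalities and absolute values of vectors are componentwise, and $\mathbf 1$ is the vector of ones. The comparison matrix is $\langle M\rangle=D-|B|$. It satisfies $\langle M\rangle|y|\le|My|$.

A matrix $A$ with nonpositive off-diagonal entries is an M-matrix if and only if $Az>0$ for some $z>0$. In that case $A^{-1}\ge0$ and $(A^{-1})_{ii}\ge1/a_{ii}$. The matrix $M$ is an H-matrix if $\langle M\rangle$ is an M-matrix, which is equivalent to $\rho<1$. See [13].

**Lemma 1** Let $A$ be an M-matrix. If for each $i$ either $e_i\le v_i$ or $(Ae)_i\le(Av)_i$, then $e\le v$.

**Proof** Take $z>0$ with $Az>0$. If $a=\max_i(e_i-v_i)/z_i$ were positive, a maximizing index would satisfy both $e_i>v_i$ and $(A(e-v))_i\ge a(Az)_i>0$. □

The next lemma is an error bound of a familiar type; compare [2, 4].

**Lemma 2** Let $v\ge0$ and $r=\langle M\rangle v$. Suppose that $w\ge-v$ and $l(w)\ge-r$, and that for each $i$ either $w_i\le v_i$ or $l_i(w)\le r_i$. Then $|x^*-w|\le v$.

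**Proof** Put $e=|x^*-w|$. If $x_i^*>w_i+v_i$, then $l_i(x^*)=0$, and so

$$(\langle M\rangle e)_i\le l_i(x^*)-l_i(w)\le r_i.$$

If $x_i^*<w_i-v_i$, then $w_i>v_i$, and so $(\langle M\rangle e)_i\le l_i(w)-l_i(x^*)\le r_i$. Now apply Lemma 1. □

**Lemma 3** Let $\Phi$ be constant, and let $x^*>0$ lie in the interior of $[x^0]$. There is a nonzero $r\ge0$ such that $[x^k]\supseteq x^*+\rho^k[-r,r]$ for all $k$, however $\Delta$ and $x^k$ are chosen in each step.

**Proof** Take a Perron vector $r$ of $D^{-1}|B|$ so small that $r\le x^*$ and the inclusion holds for $k=0$. Assume the inclusion for $k$, and fix $i$ and a sign. Define $w\in[x^k]$ by

$$w_i=x_i^*\pm\rho^{k+1}r_i,\qquad w_j=x_j^*\pm\rho^k\operatorname{sign}(b_{ij})r_j\quad(j\ne i).$$

Then $l_i(w)=0$. The first interval vector on the right of (2) contains $\max\{0,w-\Delta l(w)\}$, whose $i$-th component is $w_i$. Hence $w_i\in[x_i^{k+1}]$. □

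We call a solution of (3) *smooth* if $u''=g(t,u)$ throughout $[0,1]$. We call it *piecewise smooth* if finitely many interior zeros of $u$ divide $[0,1]$ into intervals on each of which either $u=0$ or $u''=g(t,u)$. Functions are identified with their vectors of values at the points $t_j$. The *error* of a scheme on a problem is $\max_i|x_i^*-u(t_i)|$.

Fix a nonzero function $\chi\in C^\infty$ with $\chi\ge0$ and support in $[\frac25,\frac35]$. Define $\psi$ by $-\psi''=\chi$ and $\psi(0)=\psi(1)=0$. It is concave and positive in $(0,1)$. We use two sets of test problems, whose boundary data are those of the stated solutions.

* The six *smooth test problems* have the solutions $u=1+t^k$, $0\le k\le4$, and $u=1+\psi$, with $g(t,\cdot)=u''(t)$.
* The *free boundary test problems* have $g(t,\cdot)=f(t)$ with $f\in\{1,1+\chi\}$. For $\frac13\le a<b\le\frac23$, the solution $u_{f,a,b}$ is the $C^1$ function that vanishes on $[a,b]$ and satisfies $u''=f$ elsewhere.

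Let $\varepsilon_0$ be the largest error on the first set, and let $\varepsilon_1$ be the supremum of the errors on both sets. In the lower bounds, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\chi$.

Write $(\hat Mx)_i=\sum_{j=0}^{n+1}m_{ij}x_j$. If $\varepsilon_0<1$, the discrete solutions of the smooth test problems are positive and hence satisfy $l(x)=0$. By linear combination we obtain, for each $u$ in the span of $1,t,\dots,t^4,\psi$, a vector $X(u)$ with exact boundary components such that

$$\hat MX(u)=-u'',\qquad X(u)=u+O(\varepsilon_0).\tag{5}$$

The estimate is uniform for bounded coefficients.

Finally, put

$$\mathcal J=\{i:t_i\in[\tfrac14,\tfrac34]\},\qquad \mathcal K=\{i:t_i\in[\tfrac18,\tfrac78]\},\qquad\gamma=\tfrac12(1-\rho).$$

Since $\rho<1-\gamma$, there are a vector $z>0$ and an index $i_0\in\mathcal J$ with

$$\langle M\rangle z\ge\gamma Dz,\qquad z_{i_0}=\min_{i\in\mathcal J}z_i=1.\tag{6}$$

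Lemma 1 gives, for $y\in\mathbb R^n$ and $a\ge0$, the following implication:

$$\text{if each } i \text{ with } (My)_i\ne0 \text{ satisfies } i\in\mathcal J \text{ and } |y_i|\le a,\text{ then } |y|\le az.\tag{7}$$

## 3 Results

We first show that for free boundaries no H-matrix improves on the three-point matrix by more than a constant.

**Theorem 2** Every admissible scheme satisfies

$$\varepsilon_1\ge c\max\{n^{-2},\,1-\rho\}.$$

**Proof** Write $\varepsilon=\varepsilon_1$. At a node at distance at least $\delta$ from $[a,b]$ we have $u_{f,a,b}\ge\delta^2/2$. If $\delta^2/2>\varepsilon$, the discrete solution is positive there, and so $l_i(x^*)=0$.

*The bound in terms of $n$.* Put $\delta=1/(20(n+1))$. Some interval $(s-2\delta,s+2\delta)\subset[\frac25,\frac35]$ contains no node. We may assume that $\varepsilon<\delta^2/2$. We may also assume that $t_{i_0}>s$, since the test problems with $f=1$ are closed under reflection.

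Put $u_k=u_{1,\,1/3,\,s+k\delta}$ for $k=-1,0,1$, and

$$Y=\frac{1-s}{\delta^2}(u_1-2u_0+u_{-1})+\frac1{2\delta}(u_1-u_{-1}).$$

Then $Y=0$ for $t\le s-\delta$ and $Y=1-t$ for $t\ge s+\delta$. Let $y$ be the same combination of the three discrete solutions. Its boundary components vanish, and $|y-Y|\le4\varepsilon/\delta^2$.

The coefficients of the combination sum to zero. Hence $(My)_i=0$ if $t_i>s$ or $i\notin\mathcal J$. At all other nodes $Y$ vanishes, so (7) gives $|y_{i_0}|\le4\varepsilon/\delta^2$. But $Y(t_{i_0})\ge\frac14$. Therefore $\varepsilon\ge\delta^2/32$.

*The bound in terms of $\rho$.* We may assume that $\varepsilon$ is small. Put $\delta=2\sqrt\varepsilon$ and fix $i$ with $\chi(t_i)>0$. For $r\in\{\delta,2\delta\}$ define

$$U_{f,r}=u_{f,\,1/3,\,t_i-r}+u_{f,\,t_i+r,\,2/3},\qquad V_r=U_{1+\chi,r}-U_{1,r}.$$

If $\eta_r$ is the indicator function of $(t_i-r,t_i+r)$, then $V_r''=\chi(1+\eta_r)$. Let

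$$Y=2V_\delta-V_{2\delta}+\psi+q,$$

where the affine function $q$ is chosen so that $Y(0)=Y(1)=0$. Its coefficients are bounded, and $Y''=\chi\,(2\eta_\delta-\eta_{2\delta})$.

The last factor is bounded, has integral zero, and is supported on an interval of length $4\delta$. Both $\chi$ and the Green function of $-d^2/dt^2$ are Lipschitz. Hence $Y=O(\delta^2)=O(\varepsilon)$.

Let $y$ be the corresponding combination of discrete solutions, with $X(\psi+q)$ for the last two terms. Its boundary components vanish, and $y=O(\varepsilon)$. For $j=i$ and for $j\notin\mathcal J$, row $j$ is an equation in every problem involved, so

$$(My)_j=-2\chi(t_j)+\chi(t_j)=-\chi(t_j).$$

This vanishes outside $\mathcal J$, and (7) gives $|y|\le C\varepsilon z$. Row $i$ now yields

$$\chi(t_i)\le C\varepsilon\,((D+|B|)z)_i\le2C\varepsilon\,(Dz)_i.$$

This holds at every node where $\chi>0$. By (5) and (6),

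$$\langle M\rangle|X(\psi)|\le\chi\le\frac{2C\varepsilon}{\gamma}\langle M\rangle z.$$

Multiply by $\langle M\rangle^{-1}$ and take the component $i_0$. Since $X_{i_0}(\psi)\ge c$, we obtain $c\le2C\varepsilon/\gamma$. □

For smooth solutions the exponent is different.

**Theorem 3** Every admissible scheme satisfies

$$\varepsilon_0^{2/3}+\lambda^4\ge c\max\{n^{-2},\,1-\rho\}.$$

In particular, there is $c_1>0$ such that every admissible scheme with $\lambda\le c_1n^{-1/2}$, and thus every monotone one, satisfies

$$\varepsilon_0\ge c\max\{n^{-3},\,(1-\rho)^{3/2}\}.$$

**Proof** The second assertion follows from the first. Write $\varepsilon=\varepsilon_0$ and take any positive $\tau\ge\varepsilon^{2/3}+\lambda^4$. We have to show that $\tau\ge c\max\{n^{-2},\gamma\}$, so we may assume that $\tau$ is small. We have $\varepsilon\le\tau^{3/2}$ and $\lambda\le\tau^{1/4}$.

The negative entries of $\hat M$ will define a random walk on the nodes. We show that in time $\tau$ it typically moves a distance of order $\sqrt\tau$, which requires many nodes and frequent jumps.

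*Step 1. Normalization.* Apply (7) to $X(\psi)$. Since $\psi\ge c$ on $[\frac18,\frac78]$, we get $z_i\ge c$ for $i\in\mathcal K$.

Multiply column $j$ of $\hat M$ by $X_j(1)=1+O(\varepsilon)$, and divide $z_j$ and all $X_j(u)$ by the same number. This preserves $\rho$, the signs of the entries, (5), and the inequality in (6). We now have $\hat M\mathbf 1=0$, $z_{i_0}\le2$ and $z\ge c$ on $\mathcal K$.

For $j\ne i$ let $b_{ij}^+$ and $b_{ij}^-$ be the positive and negative parts of $-m_{ij}$. Put

$$(L^\pm x)_i=\sum_{j\ne i}b_{ij}^\pm(x_j-x_i),\qquad\kappa_i=\sum_{j\ne i}b_{ij}^-,\qquad d_i=m_{ii},$$

where the sums include the boundary columns. Then $-\hat M=L^+-L^-$ and $\sum_jb_{ij}^+=d_i+\kappa_i$. Write the rows of $L^+$ belonging to $\mathcal K$ as

$$(L^+x)_{\mathcal K}=-Ax_{\mathcal K}+Ex_{\mathcal K^c},\qquad E\ge0,\quad A\mathbf 1=E\mathbf 1.$$

By (6), $(Az_{\mathcal K})_i\ge(\gamma d_i+\kappa_i)z_i$. Thus $A$ is an M-matrix, and $A^{-1}E$ is stochastic. Let $\pi^T\ge0$ be row $i_0$ of $A^{-1}$. Then

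$$\sum_{i\in\mathcal K}\pi_i(\gamma d_i+\kappa_i)\le C.\tag{8}$$

*Step 2. The mass $T=\pi^T\mathbf 1$.* For $x=X((t-t_{i_0})^2)$ we have

$$(L^+x)_i=2+(L^-x)_i=2+O(\kappa_i(\lambda+\varepsilon)).$$

Multiplying by $\pi_i$, summing and using (8), we obtain

$$2T+O(\lambda+\varepsilon)=-x_{i_0}+\pi^TEx_{\mathcal K^c}.$$

Up to $O(\varepsilon)$, the right side is an average of numbers in $[\frac1{64},1]$. Hence $c\le T\le C$.

*Step 3. An almost invariant measure.* Put $\kappa=\operatorname{diag}(\kappa_i)_{i\in\mathcal K}$ and

$$R=(I+\tau A+\tau\kappa)^{-1}\ge0,\qquad P=\bigl(R(I+\tau\kappa),\ \tau RE\bigr)\ge0.$$

The two blocks of $P$ have their columns in $\mathcal K$ and $\mathcal K^c$. For every $x$,

$$Px-x_{\mathcal K}=\tau R\,(L^+x)_{\mathcal K}.\tag{9}$$

In particular, $P\mathbf 1=\mathbf 1$ and $R\mathbf 1\le\mathbf 1$.

The vector $a^T=\pi^T(A+\kappa)$ is nonnegative and has sum at most $C$, by (8). Moreover, $\pi^TR=\pi^T-\tau a^TR$. Thus $\pi^TR\le\pi^T$, and the masses of these two vectors differ by $O(\tau)$. The vector $\pi^TP$ also dominates $\pi^TR$, and it has mass $T$. Extending vectors by zero, we conclude that

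$$\|\pi^TP-\pi^T\|_1\le C\tau.\tag{10}$$

For an array $F_{ij}$ write

$$\mathbb E[F]=\sum_{i,j}\pi_iP_{ij}F_{ij},\qquad\mathbb E'[F]=\sum_{i,j\in\mathcal K}\pi_iR_{ij}F_{ij},$$

and put $\theta=t_j-t_i$. What we have shown gives

$$\mathbb E'[1]=T+O(\tau),\qquad\mathbb E'[\kappa_j]\le C,\qquad\mathbb E'[(1+\tau\kappa_j)F]\le\mathbb E[F]\quad\text{for }F\ge0.\tag{11}$$

*Step 4. Moments.* Let $U(s,t)=\sum_{k=0}^4c_k(s)t^k$ with $U(s,s)=0$, where the $c_k$ and their Lipschitz constants are bounded by an absolute constant. We claim that

$$\begin{aligned}\mathbb E[U(t_i,t_j)]={}&\tau\,\mathbb E'\Bigl[U_{tt}(t_i,t_j)+\sum_mb_{jm}^-\bigl(U(t_i,t_m)-U(t_i,t_j)\bigr)\Bigr]\\&+O\bigl(\varepsilon(\tau+\mathbb E|\theta|)\bigr).\end{aligned}\tag{12}$$

To see this, write $X(t^k)=t^k+e^k$ and apply (9), using $L^+X(t^k)=(t^k)''+L^-X(t^k)$. Multiply row $i$ by $\pi_ic_k(t_i)$ and sum over $i$ and $k$. On the right, $e^k$ contributes $O(\tau\varepsilon)$, by (11). On the left it contributes

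$$\mathbb E[c_k(t_i)(e_j^k-e_i^k)]=\mathbb E[(c_k(t_i)-c_k(t_j))e_j^k]+\mathbb E[c_k(t_j)e_j^k-c_k(t_i)e_i^k].$$

The first term is $O(\varepsilon\,\mathbb E|\theta|)$. The second is $O(\varepsilon\tau)$, by (10). This proves (12).

Take $U=(t-s)^2$. Since $b_{jm}^->0$ implies $|t_m-t_j|\le\lambda$, and since $\mathbb E|\theta|\le T$, we get

$$\mathbb E[\theta^2]=2\tau T+O(\tau^{5/4}).\tag{13}$$

Consequently $\mathbb E|\theta|\le C\sqrt\tau$, and the remainder in (12) is $O(\varepsilon\sqrt\tau)=O(\tau^2)$.

Now take $U=(t-s)^4$ and use the inequality

$$(|\theta|+\lambda)^4-\theta^4\le\tfrac12\theta^4+C\lambda^4.$$

By (11) and (12),

$$\mathbb E[\theta^4]\le12\tau\,\mathbb E[\theta^2]+\tfrac12\mathbb E[\theta^4]+C\tau\lambda^4+C\tau^2.$$

Therefore

$$\mathbb E[\theta^4]\le C\tau^2.\tag{14}$$

*Step 5. The convergence factor.* The Cauchy–Schwarz inequality, (13) and (14) give $\mathbb E[1_{j\ne i}]\ge c$. On the other hand,

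$$P_{ii}\ge R_{ii}\ge(1+\tau(d_i+2\kappa_i))^{-1}.$$

By (8), it follows that

$$c\le\tau\sum_i\pi_i(d_i+2\kappa_i)\le C\tau/\gamma.$$

*Step 6. The number of nodes.* By (13) and (14) there is a constant $N$ with

$$\mathbb E[\theta^2\,1_{|\theta|\le N\sqrt\tau}]\ge c\tau.\tag{15}$$

Let $\Omega$ be the set of points of $[0,1]$ within distance $N\sqrt\tau$ of a node. Define $F$ by $F''=1_\Omega$ and $F(0)=F'(0)=0$. Then $0\le F\le2nN\sqrt\tau$. The expression

$$F(t_j)-F(t_i)-F'(t_i)\theta$$

is nonnegative, and it equals $\theta^2/2$ if $|\theta|\le N\sqrt\tau$. By (10), $\mathbb E[F(t_j)-F(t_i)]\le Cn\tau^{3/2}$. By (12) with $U=F'(s)(t-s)$, we have $\mathbb E[F'(t_i)\theta]=O(\tau^{5/4})$. Hence (15) yields

$$c\tau\le Cn\tau^{3/2}+C\tau^{5/4}.$$

Since $\tau$ is small, $n\sqrt\tau\ge c$. □

The exponent three comes from the remainder $\varepsilon\sqrt\tau$ in Step 4. Symmetry reduces it to $\varepsilon\tau$.

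**Theorem 4** Let an admissible scheme be monotone, and let $WM$ be symmetric for a positive diagonal matrix $W=\operatorname{diag}(w_i)$. Then

$$\varepsilon_0\ge c\max\{n^{-2},\,1-\rho\}.$$

**Proof** We use the normalization and the matrices of the preceding proof. Symmetry is preserved when $w_i$ is multiplied by the factor of column $i$. Now $\kappa=0$, and we take $\tau=C_0\varepsilon$ with a large constant $C_0$. Here $\varepsilon=\varepsilon_0$ is positive by Theorem 3, and we may assume that $\tau$ is small.

By (5) and (9), each row $i\in\mathcal K$ satisfies

$$\sum_jP_{ij}\theta=O(\varepsilon),\qquad\sum_jP_{ij}\theta^2=2\tau(R\mathbf 1)_i+O(\varepsilon)\le3\tau.\tag{16}$$

By Taylor's formula, $P\phi-\phi=O(\tau)$ on $\mathcal K$ for each fixed $\phi\in C^2$. If $\chi(t_i)>0$, then (16) shows that row $i$ of $P$ has mass $O(\tau)$ outside $\mathcal J$. Thus $(R\mathbf 1)_i=1-O(\tau)$, and the second moment of this row is at least $\tau$.

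Put $v=A^{-1}\chi_{\mathcal K}$. Let $\phi$ be $\psi$ minus its affine interpolant at $\frac18$ and $\frac78$. By concavity, $\phi\ge c$ on $[\frac14,\frac34]$ and $\phi\le0$ outside $[\frac18,\frac78]$. Since

$$v=X(\phi)_{\mathcal K}-A^{-1}E\,X(\phi)_{\mathcal K^c},$$

we have $0\le v\le C$, and $v\ge c$ on $\mathcal J$.

Scale $W$ so that the numbers $a_i=w_i\chi(t_i)$ sum to one. From now on let $\pi^T=a^TA^{-1}$. Symmetry gives $\pi_i=w_iv_i$. Step 2, applied to each row, gives $A^{-1}\mathbf 1\le C$ and hence $\pi^T\mathbf 1\le C$. It follows that

$$\pi\ge ca,\qquad\sum_{i\in\mathcal J}w_i\le C.$$

The proofs of (10) and (12) remain valid for this $\pi$.

Expand $\chi(s)(t-s)^4=\sum_kc_k(s)t^k$. By (9) and (16),

$$\sum_{i,j}a_iP_{ij}\theta^4\le36\tau^2+\sum_k\Bigl|\sum_iw_ic_k(t_i)(Pe^k-e^k)_i\Bigr|.$$

Replacing $e^k$ by zero outside $\mathcal J$ changes the inner sum by $O(\varepsilon\tau)$. Since $w_iR_{ij}=w_jR_{ji}$, the sum then becomes

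$$\sum_{j\in\mathcal J}w_je_j^k\,(Pc_k-c_k)_j=O(\varepsilon\tau).$$

With the weights $a_iP_{ij}$, the second moment of $\theta$ is therefore at least $\tau$, and the fourth is at most $C\tau^2$.

As $\pi\ge ca$, (15) follows. The remainder in (12) is $O(\tau^{3/2})$ by (16), so Step 6 gives $n\sqrt\tau\ge c$. The argument of Step 5 gives $\sum_ia_id_i\ge c/\tau$. Extending $v$ by zero and using it in the Rayleigh quotient, we obtain

$$1-\rho\le\frac{v^TWMv}{v^TWDv}=\frac{\sum_ia_iv_i}{\sum_iw_id_iv_i^2}\le C\tau.\qquad\square$$

We turn to the constructions. Let $h=1/(n+1)$, $t_i=ih$ and $\omega(t)=t(1-t)/2$. For even $n\ge4$, put $\sigma=\sigma_i=(-1)^i$ and define

$$(\hat Mx)_i=\frac{230x_i-123x_{i-2\sigma}-75x_{i+2\sigma}-32x_{i+3\sigma}}{540h^2},\qquad 2\le i\le n-1.\tag{17}$$

All indices lie between $0$ and $n+1$. For $i=1$ and $i=n$ use the three-point formula $(2x_i-x_{i-1}-x_{i+1})/h^2$.

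**Theorem 5** The scheme (17) is admissible and monotone, and $1-\rho\ge4h^2$. Its error is $O(h^3)$ for every problem (3) with a smooth solution, and $O(h^2)$ for every problem with a piecewise smooth solution. The constants depend on the problem, but they are uniform on the test problems. Thus $\varepsilon_0=O(h^3)$ and $\varepsilon_1=O(h^2)$.

**Proof** For $k=0,\dots,4$, the numbers $123(-2)^k+75\cdot2^k+32\cdot3^k$ are

$$230,\quad0,\quad1080,\quad480,\quad5760.$$

Hence all rows are exact for quadratics, and $M\omega=\mathbf 1$. So $M$ is an M-matrix. Since $m_{ii}\le2/h^2$ and $\omega\le\frac18$, we have $D^{-1}B\omega\le(1-4h^2)\omega$, which bounds $\rho$.

By the sign pattern, $\hat M\phi\ge0$ for every concave $\phi$. It follows that $-(\hat Mu)_i$ lies between the essential infimum and supremum of $u''$ on the interval spanned by row $i$.

For smooth functions $u$ and $\phi$, Taylor expansion of a row (17) gives

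$$-(\hat Mu)_i=u''+\tfrac4{27}\sigma hu'''+\tfrac49h^2u''''+O(h^3),$$

$$\begin{aligned}-\bigl(\hat M(\sigma_j\phi(t_j))_j\bigr)_i&=-\sigma(\hat M\phi)_i-\frac{64\sigma}{540h^2}\,\phi(t_i+3\sigma h)\\&=-\frac{16}{135h^2}(\sigma\phi+3h\phi')+O(1).\end{aligned}$$

Functions without an argument are evaluated at $t_i$. Put

$$w_i=u(t_i)+\tfrac54\,\sigma_ih^3u'''(t_i),\tag{18}$$

using a one-sided derivative at the dividing points of a piecewise smooth solution. Since $\frac54\cdot\frac{16}{135}=\frac4{27}$ and $3\cdot\frac4{27}=\frac49$, this single correction cancels both error terms.

Call a node *exceptional* if it lies within $3h$ of $0$, of $1$ or of a dividing point. The number of such nodes is bounded independently of $h$. At any other node, either $l_i(w)=O(h^3)$, or $w_i=0$ and $l_i(w)=g(t_i,0)\ge0$.

At an exceptional node we have $l_i(w)=l_i(u)+O(h)$. Since $u''\le g(t,u)$ almost everywhere, $l_i(w)\ge-Ch$. If the row lies within a piece on which $u''=g(t,u)$, then $l_i(w)=O(h)$. Otherwise $u=u'=0$ somewhere within $3h$ of $t_i$, and so $w_i=O(h^2)$.

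For an exceptional node $k$ let $G_k(t)=\min\{t(1-t_k),\,t_k(1-t)\}$. This function is concave, and its slope drops by one at $t_k$. Hence

$$MG_k\ge0,\qquad (MG_k)_k\ge\frac{246}{540h}.$$

Also $M\mathbf 1\ge0$.

For a smooth solution, Lemma 2 now applies with a large constant $C_1$ and

$$v=C_1\Bigl(h^3(\mathbf 1+\omega)+h^2\sum_kG_k\Bigr).$$

All exceptional nodes are then near the boundary, so $G_k\le3h$ and $v=O(h^3)$. For a piecewise smooth solution, Lemma 2 applies with

$$v=C_1h^2\Bigl(\mathbf 1+\omega+\sum_kG_k\Bigr)=O(h^2).$$

In both cases $w-u=O(h^3)$. The constants depend only on the number of pieces and on bounds for derivatives of $g$ and $u$. These are uniform on the test problems. □

**Remark 1** With $w=u$, the same proof gives $\varepsilon_1=O(h^2)$ and $1-\rho\ge4h^2$ for the symmetric three-point scheme. So Theorems 2 and 4 are sharp. Theorem 5 shows that the term $\varepsilon_0^{2/3}$ in Theorem 3 is sharp. The next theorem shows the same for the term $\lambda^4$. □

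**Theorem 6** For every integer $p\ge4$ and all sufficiently large $n$ there is an admissible scheme on the uniform grid with at most $2p+2$ nonzero entries per row, with $\lambda\le C_pn^{-1/2}$ and with $1-\rho\ge h^2$, whose error is $O(h^p)$ for every problem (3) with a smooth solution.

**Proof** Let $H=h\lceil bh^{-1/2}\rceil$, where $b\ge1$ will depend only on $p$. For each $i$ choose $2p$ grid points in $[0,1]$, equally spaced at distance $H$ and including $t_i$. Let $Q_ix$ be the polynomial of degree less than $2p$ that interpolates $x$ at these points. Put

$$T_i\phi=\phi''(t_i)-\frac{\phi(t_{i-1})-2\phi(t_i)+\phi(t_{i+1})}{h^2}.$$

Then $|T_i\phi|\le\frac{h^2}{12}\max_{|t-t_i|\le h}|\phi''''|$. Define

$$(\hat Mx)_i=\frac{2x_i-x_{i-1}-x_{i+1}}{h^2}-T_i(Q_ix).$$

By scaling,

$$|T_i(Q_ix)|\le C_ph^2H^{-4}\|x\|_\infty\le C_pb^{-4}\|x\|_\infty.$$

Choose $b$ so that $C_pb^{-4}\le4$. For large $n$ the diagonal entries then lie in $(0,4/h^2]$, and

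$$\langle M\rangle\omega\ge(1-\tfrac48)\mathbf 1=\tfrac12\mathbf 1.$$

So $M$ is an H-matrix, and $1-\rho\ge h^2$. The reach is at most $2pH$.

For a smooth solution, the error estimate for derivatives of interpolating polynomials gives

$$l_i(u)=T_i(u-Q_iu)=O(h^2H^{2p-4})=O(h^p).$$

Apply Lemma 2 with $w=u$ and $v=Ch^p\omega$. □

**Remark 2** Lemma 3 turns these theorems into step counts. Let $\varepsilon$ be small, and run (2) on a smooth test problem, starting from a box with $x^*$ in its interior. The asymptotic number of steps per digit is as follows.

* It is at least $c/\varepsilon$ for every admissible scheme with $\varepsilon_1\le\varepsilon$.
* It is at least $c\varepsilon^{-2/3}$ for every monotone admissible scheme with $\varepsilon_0\le\varepsilon$.
* It is $O(\varepsilon^{-2/p})$ for the schemes of Theorem 6, with $n$ of order $\varepsilon^{-1/p}$ chosen so that $\varepsilon_0\le\varepsilon$, and with the parameters of Theorem 1.

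The scheme (17), with the parameters of Theorem 1 and a suitable $n$, attains each of the first two bounds. □

**Remark 3** The lower bounds are proved in one space dimension, and they concern the components of $x^*$ themselves. They do not cover extrapolation of computed values, nodes adapted to the solution, or nondiagonal mappings $\Phi$. □

## 4 Examples

The following examples can be checked by hand. No machine computations are reported.

**Example 1** For polynomials of degree at most four, the correction (18) is exact in the rows (17). Take $h=1$ and $i=0$ on the grid of all integers, and list values at $t=0,-2,2,3$. For $u=t^3$, the corrected values $t^3+\frac{15}2\sigma$ give

$$230\cdot7.5-123\cdot(-0.5)-75\cdot15.5-32\cdot19.5=0.$$

For $u=t^4$, the corrected values $t^4+30\sigma t$ give

$$230\cdot0-123\cdot(-44)-75\cdot76-32\cdot(-9)=0.$$

Both results agree with $u''(0)=0$. Without the correction they are $-480$ and $-5760$. Thus the truncation error of (17) has only order one, which is why the classical barrier does not apply to its order of convergence.

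**Example 2** Fourier analysis gives an independent check. Consider vectors that equal $a\,e^{\mathrm ij\xi}$ for even $j$ and $b\,e^{\mathrm ij\xi}$ for odd $j$. On these, $h^2$ times the operator (17) acts as a $2\times2$ matrix. Its eigenvalue that vanishes at $\xi=0$ is

$$\frac{230-198\cos2\xi-32\sqrt{1-\frac94\sin^22\xi}}{540}=\xi^2+O(\xi^6).$$

The three-point formula gives $2-2\cos\xi=\xi^2-\xi^4/12+O(\xi^6)$.

**Example 3** The first example of [1] uses the five-point matrix on a square. Replace it by $M\otimes I+I\otimes M$, with $M$ and the boundary columns taken from (17). This is an M-matrix with at most seven nonzero entries per row, so Theorem 1 applies.

Let $u\ge0$ be a solution of $u_{ss}+u_{tt}=g(s,t,u)$ that belongs to $C^5([0,1]^2)$, where $g$ is smooth and nondecreasing in $u$. Put

$$w_{ij}=u+\tfrac54h^3(\sigma_iu_{sss}+\sigma_ju_{ttt}),$$

evaluated at $(ih,jh)$. The expansions in the proof of Theorem 5 give a residual $O(h)$ within $3h$ of the boundary and $O(h^3)$ elsewhere. Let $v$ be the vector used there for smooth solutions. Since $M\mathbf 1\ge0$, Lemma 2 applies with $v\otimes\mathbf 1+\mathbf 1\otimes v$. Hence the error is $O(h^3)$ on the square as well.
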